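# Closed scaling equation for the conductance distribution of disordered wires in the unitary symmetry class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a disordered wire with ideal leads and broken time-reversal symmetry, described by the Dorokhov-Mello-Pereyra-Kumar equation. The generating function of its conductance is shown to obey a closed integrable system of partial differential equations in two variables, the length $L/Nl$ and the Laplace variable. The channel number $N$ enters only through the initial condition, and the system remains valid for $N\to\infty$. It gives all conductance cumulants recursively from the length dependence of the average conductance and the average shot noise. Subtracting the universal metallic values, among them the variance $1/15$, turns it into a flow of the constrained Kadomtsev-Petviashvili hierarchy, which we reduce to one equation for the generating function alone. For every finite $N$, the distribution of the largest transmission eigenvalue obeys the Yajima-Oikawa system.

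---

Phase coherent transport through a quasi one-dimensional conductor can be described by a non-linear $\sigma$-model [1,2] or by a diffusion of the transmission eigenvalues $T_i=(1+\lambda_i)^{-1}$, $i=1,\dots,N$ [3]. In the unitary symmetry class ($\beta=2$) the second description is the DMPK equation

$$\frac{\partial p}{\partial s}=\sum_i\frac{\partial}{\partial\lambda_i}\,J\,\lambda_i(1+\lambda_i)\frac{\partial}{\partial\lambda_i}\frac pJ,\qquad J=\prod_{i>j}(\lambda_i-\lambda_j)^2. \tag{1}$$

Here $s=L/Nl$, where $L$ is the length and $l$ the mean free path. Ideal leads correspond to the ballistic initial condition $T_i=1$ at $s=0$. We write $g_n=\sum_iT_i^n$, so that $g=g_1$ is the conductance and $g-g_2$ the shot-noise power.

Scaling theory [4] asks for more than Eq. (1) provides, namely an equation for the distribution of $g$ itself that contains no sample parameter. Integration by parts in (1) gives

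$$\partial_s\langle e^{zg}\rangle=\big\langle\big[z^2(g_2-g_3)-zg^2\big]e^{zg}\big\rangle. \tag{2}$$

The equations for the new averages involve $g_4,g_5$, and so on. This hierarchy can be truncated in the metallic regime [5]. In the crossover to the insulator, the distribution of $g$ has been studied by saddle-point approximations [6].

Exact results start from the solution of (1) by Beenakker and Rejaei [7]. Frahm [8] derived from it all eigenvalue correlation functions and explicit expressions for $\langle g\rangle$ and $\langle g^2\rangle$. For $N\to\infty$ these agree with the $\sigma$-model, an equivalence extended to all correlation functions in Ref. [9]. Wang and Wolfs [10] recently obtained the local eigenvalue statistics and rigorous uniform expansions of the first two cumulants. Frahm also pointed out that the first order of (2), $\partial_s\langle g\rangle=-\langle g^2\rangle$, fixes the second moment in terms of the first, whatever the value of $N$. Moreover, his expression for $\langle g^2\rangle$ is the product of a sum and an integral. Are these two facts the beginning of a closed equation for the whole distribution?

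This letter shows that they are. The closest earlier result concerns chaotic cavities, where Osipov and Kanzieper [11] found a Toda lattice and a Painlevé V equation for $\langle e^{zg}\rangle$ (see Ref. [12] for $\beta=1,4$). Their derivation relies on the purely logarithmic eigenvalue repulsion, which a wire does not have. To our knowledge, no such equation was known for a multichannel wire. Our tool is the Wronskian construction of solutions of the constrained Kadomtsev-Petviashvili (KP) hierarchy [13,14], of which we prove the version that we need.

The solution of Refs. [7,8] can be written as

$$p\propto\prod_{i>j}(\lambda_i-\lambda_j)\,\det\big(\partial_s^{\,k-1}\phi(\lambda_j,s)\big)_{j,k=1}^N, \tag{3}$$

with a prefactor depending on $s$ and $N$ only, and with

$$\phi(\lambda,s)=\int_0^\infty d\kappa\;2\kappa\tanh(\pi\kappa)\,P_{i\kappa-1/2}(1+2\lambda)\,e^{-(\kappa^2+1/4)s}. \tag{4}$$

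The function $\phi$ is the distribution for one channel. It solves $\partial_s\phi=\mathcal D\phi$ with $\mathcal D=\partial_\lambda\lambda(1+\lambda)\partial_\lambda$, starts from $\delta(\lambda)$, and decays with its derivatives faster than any power of $\lambda$. The Legendre polynomials are eigenfunctions of $\mathcal D$, so that [8]

$$\int_0^\infty d\lambda\,P_m(1+2\lambda)\,\partial_s^k\phi=\varepsilon_m^k\,e^{\varepsilon_ms},\qquad\varepsilon_m=m(m+1). \tag{5}$$

For real $z$ we define

$$\tau=\langle e^{zg}\rangle,\qquad\langle X\rangle_z=\frac{\langle Xe^{zg}\rangle}{\tau},\qquad u=\langle g\rangle_z=\partial_z\ln\tau,\qquad v=\langle g_2\rangle_z. \tag{6}$$

In the following, $\partial$ and a prime denote $\partial/\partial z$, and a subscript $s$ denotes $\partial/\partial s$.

The first step is to express $\tau$ by the one-channel average

$$\Phi(z,s)=\int_0^\infty d\lambda\;T^{1-N}e^{zT}\phi(\lambda,s),\qquad\Phi_k=\partial_s^k\Phi. \tag{7}$$

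From $\mathcal DT^n=n(n-1)T^n-n^2T^{n+1}$ we obtain

$$\Phi_s=M\Phi,\qquad M=\vartheta(\vartheta-1)-\vartheta^2\partial,\qquad\vartheta=z\partial+1-N. \tag{8}$$

In particular, $\Phi$ is smooth up to $s=0$, where it equals $e^z$. Andréief's integration formula and Eq. (3) give

$$\Delta_n:=\det(\partial^j\Phi_k)_{j,k=0}^{n-1}=Z_n(s)\,\Big\langle e^{zg}\prod_{i=1}^nT_i^{\,n-N}\Big\rangle^{(n)},\qquad\Delta_0:=1. \tag{9}$$

The average refers to a wire with $n$ channels at the same $s$, and $Z_n=\det\big(\int d\lambda\,(1+\lambda)^{n-1-j}\partial_s^k\phi\big)$. By (5), $Z_n$ is a non-zero multiple of the Vandermonde determinant of $\varepsilon_0,\dots,\varepsilon_{n-1}$. Hence no $\Delta_n$ vanishes for real $z$ and $s\ge0$, and $\Delta_N=Z_N\tau$.

Let $W=\partial^N+w_1\partial^{N-1}+w_2\partial^{N-2}+\cdots$ be the operator

$$Wf=\mathrm{Wr}(\Phi_0,\dots,\Phi_{N-1},f)/\Delta_N,$$

where Wr is the Wronskian in $z$. Its coefficients are ratios of minors, to which Andréief's formula applies again. Omitting $T^{N-j}$ from the powers $1,T,\dots,T^N$ gives the Vandermonde determinant of the $T_i$ times their $j$-th elementary symmetric function. Therefore

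$$w_1=-u,\qquad w_2=\Big\langle\sum_{i<j}T_iT_j\Big\rangle_z=\tfrac12(u'+u^2-v), \tag{10}$$

with $w_2=0$ for $N=1$.

The hierarchy closes because $\partial_s$ maps the span of $\Phi_0,\dots,\Phi_{N-1}$ into itself up to a single direction, however large $N$ is. The following statement makes this precise.

*Lemma. Let $M$ be any linear differential operator in $z$ with smooth coefficients independent of $s$, and let $\Phi$ be a smooth solution of $\Phi_s=M\Phi$ with $\Delta_N\neq0$. Let $\tilde M$ be the differential operator for which $WM-\tilde MW$ has order less than $N$, and $\tilde M^*$ its formal adjoint. Then $\hat q=\Delta_{N+1}/\Delta_N$ and $\hat r=\Delta_{N-1}/\Delta_N$ satisfy*

$$\hat q_s=\tilde M\hat q,\qquad\hat r_s=-\tilde M^*\hat r,\qquad\partial_sw_1=-\hat q\hat r,\qquad\partial_sw_2=\hat q\,(\hat r'-w_1\hat r). \tag{11}$$

For the proof, note that an operator annihilating $\Phi_0,\dots,\Phi_{N-1}$ is a left multiple of $W$. Indeed, the remainder of its division by $W$ has order less than $N$ and annihilates $N$ functions with non-zero Wronskian. Put $Yf=\mathrm{Wr}(\Phi_0,\dots,\Phi_{N-2},f)/\Delta_N$, so that $Y=\hat r\,\partial^{N-1}+\cdots$. We have $W\Phi_N=\hat q$ and, for $k<N$,

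$$W\Phi_k=0,\qquad Y\Phi_k=\delta_{k,N-1}.$$

Differentiating these relations in $z$ or $s$, and using $\Phi_{k+1}=M\Phi_k$, we find the operator identities

$$\partial\circ Y=\hat rW,\qquad W_s=-\hat qY,\qquad W_s+WM=\tilde MW,\qquad Y_s+YM=CW, \tag{12}$$

with some differential operator $C$.

The first identity gives $Y=\hat r\,\partial^{N-1}+(w_1\hat r-\hat r')\partial^{N-2}+\cdots$. The second then gives the equations for $w_1$ and $w_2$. The third, applied to $\Phi_N$, gives $\hat q_s=\tilde M\hat q$. Finally we multiply the fourth by $\partial$ from the left, insert the first and the third, and cancel $W$. This yields $\partial\circ C=\hat r_s+\hat r\tilde M$. The adjoint of this identity, applied to the constant function $1$, reads $0=\hat r_s+\tilde M^*\hat r$. The lemma is proved.

It remains to calculate $\tilde M$ for the operator (8). Since $\partial\vartheta=(\vartheta+1)\partial$, we have $\partial^NM=M_0\partial^N$, where

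$$M_0=\partial z^2\partial-\partial z\partial z\partial=b_3\partial^3+b_2\partial^2+b_1\partial,\qquad b_3=-z^2,\quad b_2=z^2-3z,\quad b_1=2z-1.$$

The channel number has dropped out. Put $S=W\partial^{-N}=1+w_1\partial^{-1}+w_2\partial^{-2}+\cdots$. By the definition of $\tilde M$, the products $SM_0$ and $\tilde MS$ agree up to negative powers of $\partial$. We compare coefficients using $\partial^{-1}b=b\,\partial^{-1}-b'\partial^{-2}+b''\partial^{-3}-\cdots$ and obtain $\tilde M=M_0+\alpha\partial+\gamma$, with

$$\begin{aligned}\alpha&=-3b_3w_1'-b_3'w_1,\\ \gamma&=-\alpha w_1-3b_3w_1''-2b_2w_1'+(b_3''-b_2')w_1-3b_3w_2'-2b_3'w_2.\end{aligned} \tag{13}$$

When (10) is inserted, the terms quadratic in $u$ cancel. The result is $\tilde M=H-K$, with a symmetric part $H$ and an antisymmetric part $K$:

$$\begin{aligned}H&=\partial z^2\partial+V,&V&=2z(zu)'-\tfrac32z^2v'-2zv,\\ K&=\partial z\partial z\partial+a\partial+\tfrac12a',\qquad&a&=3z^2u'+2zu.\end{aligned} \tag{14}$$

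We normalize the two auxiliary functions as

$$q=\frac{(-1)^N\,\hat q}{N!\,(N-1)!},\qquad r=(-1)^{N-1}N!\,(N-1)!\;\hat r. \tag{15}$$

Their initial values follow from $e^{-z}M(e^zz^n)=-(n+1)z^{n+1}+$ lower powers. This implies $\Phi_k(z,0)=e^z[(-1)^kk!\,z^k+\cdots]$, and hence $\Delta_n(z,0)=e^{nz}\prod_{k<n}(-1)^k(k!)^2$. Since $q$ and $r$ never vanish, they keep their initial sign. Combining (10), (11) and (14), we arrive at the central result.

*Theorem. For the DMPK equation (1) with ballistic initial condition and any $N\ge1$, the averages $u,v$ and the positive functions $q,r$ satisfy, for all real $z$ and $s\ge0$, the closed system*

$$\boxed{\;u_s=-qr,\qquad v_s=qr'-q'r,\qquad q_s=(H-K)\,q,\qquad r_s=-(H+K)\,r.\;} \tag{16}$$

*The channel number occurs only in the initial condition*

$$u=v=N,\qquad q=Ne^{z},\qquad r=Ne^{-z}\qquad(s=0). \tag{17}$$

An immediate consequence is that $\langle g\rangle_z$ decreases strictly with the length for every real $z$.

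We now use (16) to determine the distribution. The required input is the pair $A(s)=q(0,s)$, $B(s)=r(0,s)$.

The function $\psi=\prod_{m<N}(\partial_s-\varepsilon_m)\phi$ is, by (5), orthogonal to all polynomials in $\lambda$ of degree less than $N$. Hence the derivatives of order less than $N$ of $\Psi=\prod_{m<N}(\partial_s-\varepsilon_m)\Phi$ vanish at $z=0$. Since $\hat q=W\Psi$, we get $\hat q(0,s)=\int d\lambda\,T\psi$. Using $\int_0^\infty d\lambda\,T\,P_{i\kappa-1/2}(1+2\lambda)=|\Gamma(\frac12+i\kappa)|^2$, we find

$$A(s)=\int_0^\infty d\kappa\;2\kappa\tanh(\pi\kappa)\,\frac{|\Gamma(N+\frac12+i\kappa)|^2}{N!\,(N-1)!}\,e^{-(\kappa^2+1/4)s}. \tag{18}$$

Similarly, $Y\Phi_k$ at $z=0$ equals $\int d\lambda\,\Pi(\lambda)\,\partial_s^k\phi$, where $\Pi$ is a polynomial of degree less than $N$ with $\Pi(-1)=\hat r(0,s)$. Write $\Pi=\sum_mc_me^{-\varepsilon_ms}P_m(1+2\lambda)$. The conditions $Y\Phi_k=\delta_{k,N-1}$ become $\sum_mc_m\varepsilon_m^k=\delta_{k,N-1}$. As in Ref. [8], they are solved by Lagrange interpolation, $c_m=\prod_{j\ne m}(\varepsilon_m-\varepsilon_j)^{-1}$. With $P_m(-1)=(-1)^m$ this gives

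$$B(s)=\sum_{m=0}^{N-1}(2m+1)\,\frac{N!\,(N-1)!}{(N-1-m)!\,(N+m)!}\,e^{-m(m+1)s}. \tag{19}$$

We also need a bound that is uniform in $N$:

$$\langle e^{zg}\rangle\le\exp\big(z/s+z^2/4\big),\qquad z>0. \tag{20}$$

To prove it, insert $g_2-g_3\le g/4$ and $\langle g^2\rangle_z\ge u^2$ into (2). This gives $\partial_s\ln\tau\le-zu(u-z/4)$. Put $y=z^{-1}\ln\tau-z/4$. Convexity of $\ln\tau$ implies $u\ge y+z/4$. Thus $y_s\le-y^2$ wherever $y>0$, and $y\le1/s$ follows. Letting $z\to0$ shows in particular that $\langle g\rangle\le1/s$.

Now expand $u=\sum_nu_nz^n$, and likewise $v,q,r$. Then $n!\,u_n$ is the $(n+1)$-th cumulant of $g$. All $u_n$ and $v_n$ vanish for $s\to\infty$, because $0\le g_2\le g\le N$ and $\langle g\rangle\to0$. With a dot for $d/ds$, the system (16) becomes

$$u_n=\int_s^\infty\sum_{j+k=n}q_jr_k\,ds',\qquad v_n=\int_s^\infty\sum_{j+k=n+1}(j-k)\,q_jr_k\,ds', \tag{21}$$

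$$\begin{aligned}(n+1)^3q_{n+1}={}&-\dot q_n-\sum_{j+k=n}(3j+2)\Big(k+\frac{j+1}2\Big)u_jq_k\\&+\Big[n(n+1)q_n+\sum_{j+k=n-1}\Big(2(j+1)u_j-\frac{3j+4}2v_j\Big)q_k\Big].\end{aligned} \tag{22}$$

The equation for $r_{n+1}$ follows from (22) by replacing $q$ with $r$ and reversing the sign of the square bracket. If $q$ and $r$ are known up to order $n$, Eq. (21) gives $u_n$ and $v_{n-1}$, and Eq. (22) gives the next order. *All cumulants are thus obtained from $q_0=A$ and $r_0=B$ by a recursion that does not contain $N$.*

The first steps yield

$$\begin{gathered}\langle g\rangle=\int_s^\infty AB\,ds',\qquad\langle g^2\rangle=AB,\qquad\langle g_2\rangle=\int_s^\infty(A\dot B-\dot AB)\,ds',\\ \langle g^3\rangle=-\tfrac14\,\partial_s\langle g^2\rangle+\tfrac12\langle g_2\rangle+\tfrac32\int_s^\infty\dot A\dot B\,ds'.\end{gathered} \tag{23}$$

The first two expressions are those of Frahm. His coefficient $a(N,m,2\kappa)$ is the product of the two fractions in (18) and (19).

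Conversely, the functions $\langle g\rangle$ and $\langle g_2\rangle$ fix $AB$ and $\partial_s\ln(A/B)$. They therefore fix $(A,B)$ up to a rescaling $(cA,B/c)$, which leaves $u$ and $v$ unchanged. So the average conductance and the average shot noise, as functions of the length, give the entire conductance distribution by universal formulas. Eliminating $A$ and $B$ from (23) gives the first non-linear analogue of Frahm's identity,

$$\big(\partial_s\langle3g_2-2g\rangle\big)^2=9\big(\partial_s\langle g^2\rangle\big)^2+\langle g^2\rangle\Big(6\,\partial_s^2\langle g^2\rangle+24\,\partial_s\langle g^3\rangle+4\langle g^2\rangle\Big). \tag{24}$$

The average on the left measures the deviation of the shot noise from one third of the conductance, while the right side contains conductance moments only.

The initial condition (17) also determines the solution, within a natural class. Let $\mathcal C$ consist of the functions $\int e^{-Es}d\mu(E)$, where $\mu$ is a signed measure on $[0,\infty)$ with $\int e^{c\sqrt E}d|\mu|<\infty$ for some $c>0$. This class contains $A$ and $B$, and it is closed under sums, products and derivatives. It is closed under $\int_s^\infty$ for measures supported in $[\frac14,\infty)$. The measure of $A$ has this support property, and by induction so do those of all $q_n$ and of the integrands in (21). Hence all Taylor coefficients of $u,v,q,r$ belong to $\mathcal C$.

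Eqs. (16) and (17) fix all $s$-derivatives of these coefficients at $s=0$, that is, all moments of their measures. The moments fix $\mu$, because $\int\cos(t\sqrt E)\,d\mu$ is analytic for $|\mathrm{Im}\,t|<c$. *The problem (16), (17) therefore has exactly one power series solution with coefficients in $\mathcal C$.*

We turn to the limit $N\to\infty$ at fixed $s>0$. The fractions in (18) and (19) lie between $0$ and $1$ and tend to $1$. For the first one, the upper bound follows from $|\Gamma(N+\frac12+i\kappa)|^2\le\Gamma(N+\frac12)^2\le\Gamma(N)\Gamma(N+1)$. Thus $A$ and $B$ converge in each of the norms $\int e^{-\sigma E}d|\mu|$, $\sigma>0$. All operations in (21) and (22) are continuous for this family of norms, so every Taylor coefficient converges locally uniformly in $s>0$. By (20), the distribution of $g$ then converges to a limit with an entire generating function.

To pass to the limit in (16) we need bounds on the functions themselves. By (9), the four functions $\tau$, $\tau v$, $\tau q$, $\tau r$ are power series in $z$ with non-negative coefficients, so it suffices to bound them for $z>0$. The first two are bounded uniformly in $N$ by (20). The product of the last two equals $\tau'\tau_s-\tau\tau_s'$, which is bounded by (2) and (20). Since $\tau q\ge A$ and $\tau r\ge B$, and since $A$ and $B$ have positive limits, each factor is bounded. All four functions therefore converge locally uniformly, together with their $z$-derivatives.

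*Consequently, the system (16) and the recursion (21), (22) hold for $N=\infty$ and $s>0$, with the fractions in (18) and (19) replaced by $1$ and the sum extended to infinity.* This is the limit identified with the $\sigma$-model in Refs. [8,9].

The coefficients in (14) depend explicitly on $z$, but this dependence can be removed, both for finite and for infinite $N$. For $z>0$ we put $x=3z^{1/3}$, so that $\partial_x=z^{2/3}\partial$, and define

$$\begin{aligned}F&=\ln\tau-\frac{z^2}{30}-\frac19\ln z,\qquad&G&=z^{4/3}\Big(v-\frac23u-\frac{4z}{189}\Big),\\ Q&=z^{1/3}e^{(s-z)/3}q,&R&=z^{1/3}e^{(z-s)/3}r.\end{aligned} \tag{25}$$

With $h=z^{1/3}e^{-z/3}$ and $U=\ln\tau$, direct differentiation gives

$$\begin{aligned}hM_0h^{-1}&=-\partial_x^3+\frac{3z^2-1}{x^2}\,\partial_x+\frac{2z^3+6z^2-9z+1}{x^3},\\ h(\tilde M-M_0)h^{-1}&=-3U_{xx}\partial_x-\tfrac32U_{xxx}-\tfrac32\big[z^{4/3}(v-\tfrac23u)\big]_x.\end{aligned} \tag{26}$$

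The subtractions in (25), together with the factor $e^{s/3}$, absorb exactly the explicit coefficients in the first line. Since $qr\,dz=QR\,dx$, the function $R$ again obeys the adjoint equation, and (16) becomes

$$\begin{gathered}F_{xs}=-QR,\qquad G_s=QR_x-Q_xR,\\ -Q_s=Q_{xxx}+3F_{xx}Q_x+\tfrac32(F_{xxx}+G_x)\,Q,\\ -R_s=R_{xxx}+3F_{xx}R_x+\tfrac32(F_{xxx}-G_x)\,R.\end{gathered} \tag{27}$$

This is the third flow of the 3-constrained KP hierarchy [13]. It implies the Lax equation $\partial_s\mathbb L=[\mathbb L,\mathbb L_+]$, where

$$\mathbb L_+=\partial_x^3+3F_{xx}\partial_x+\tfrac32(F_{xxx}+G_x),\qquad\mathbb L=\mathbb L_++Q\,\partial_x^{-1}R.$$

The constants in (25) have a physical meaning. By substitution, Eq. (27) has the similarity solution

$$F=\frac zs-\frac19\ln z,\qquad G=0,\qquad Q=R=\frac x{3s}. \tag{28}$$

It corresponds to $\ln\tau=z/s+z^2/30$ and $\langle g-g_2\rangle=\frac13\langle g\rangle$. These are Ohm's law, Gaussian fluctuations with the universal variance $1/15$ [15], and the one-third suppression of shot noise [16]. No wire has exactly this distribution, since a Gaussian has weight at $g<0$. The numbers $1/15$ and $1/3$ have nevertheless been obtained without any metallic expansion, as the constants that bring the one-channel operator $M_0$ to normal form.

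We can now eliminate everything but the conductance distribution. Put

$$\eta=\partial_x\ln(QR)=F_{xxs}/F_{xs},\qquad\omega=\partial_x\ln(Q/R)=G_s/F_{xs}.$$

The last two equations in (27) give

$$F_{xss}=\partial_x\big[(QR)_{xx}-3Q_xR_x+3F_{xx}QR\big].$$

For $x\to0$, the bracket tends to $(2-3+1)AB/9=0$ and $F_{ss}$ tends to $0$. The equation can therefore be integrated without a constant. Using $4Q_xR_x=QR\,(\eta^2-\omega^2)$, we find

$$\omega^2=\eta^2-4F_{xx}-\frac43\,\frac{F_{ss}+F_{xxxs}}{F_{xs}}. \tag{29}$$

The same two equations also give $\partial_s\ln(Q/R)$. Applying $\partial_x\partial_s$ to that expression removes $G$:

$$\omega_{ss}+\partial_x\partial_s\Big[\omega_{xx}+\tfrac32(\eta\omega)_x+\big(\tfrac34\eta^2+\tfrac14\omega^2+3F_{xx}\big)\omega\Big]+3\,(F_{xs}\,\omega)_{xx}=0. \tag{30}$$

Eq. (30) is odd in $\omega$. After multiplication by a sufficiently high odd power of $\omega$, it contains $\omega$ only through $\omega^2$ and the derivatives of $\omega^2$, for which we insert (29). *The result is a single algebraic partial differential equation for $\ln\langle e^{zg}\rangle$, of fourth order in the length, valid for $z>0$, $s>0$ and all $N=1,2,\dots,\infty$.* It is not an empty identity, since $F_{ssss}$ arises only from the term $\omega_{ss}$.

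The lemma applies to a second observable with almost no further work. For finite $N$ and $\Lambda,s>0$, let $\mathcal E(\Lambda,s)$ be the probability that the largest transmission eigenvalue is less than $(1+\Lambda)^{-1}$. We let $\Lambda$ take the role of $z$ and choose

$$\Phi=\int_\Lambda^\infty d\lambda\,(\lambda-\Lambda)^{N-1}\phi,\qquad M=\Lambda(1+\Lambda)\partial^2+(1-N)(1+2\Lambda)\partial+N(N-1).$$

Then $\partial^NM=\mathcal D\partial^N$ and $\partial^N\Phi\propto\phi$. Hence $\Phi_s-M\Phi$ is a polynomial in $\Lambda$, and it vanishes because it decays at infinity. By Andréief's formula, $\Delta_N$ equals $\mathcal E$ times a non-zero function of $s$, so that $w_1=-\partial\ln\mathcal E$.

With $\Lambda=\sinh^2(y/2)$, Eq. (13) for $b_3=0$, $b_2=\Lambda(1+\Lambda)$ gives $\tilde M=\mathcal D+2(\ln\mathcal E)_{yy}$, where $\mathcal D=\partial_y^2+\coth y\,\partial_y$. We put

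$$\Theta=\ln\mathcal E-\tfrac18\ln\sinh y,\qquad\chi^+=e^{s/4}\big(\tfrac12\sinh y\big)^{1/2}\hat q,\qquad\chi^-=e^{-s/4}\big(\tfrac12\sinh y\big)^{1/2}\hat r.$$

Then Eq. (11) yields

$$\Theta_{ys}=\chi^+\chi^-,\qquad\pm\chi^\pm_s=\chi^\pm_{yy}+2\Theta_{yy}\,\chi^\pm. \tag{31}$$

This is a real form of the Yajima-Oikawa system [17], again free of $N$. Integrable equations for extreme particles are known for Dyson's Brownian motion and for growth models [18], and Eq. (31) is their counterpart for a wire.

In the unitary class, the conductance distribution of a wire thus obeys one scaling equation at all lengths, from the ballistic to the insulating regime. A wire with a single channel and the thick wire of the $\sigma$-model are different solutions of this equation. The derivation rests on the determinant (3) and does not cover the orthogonal and symplectic classes. There the first step already fails, since $\partial_s\langle g\rangle$ involves $\langle g_2\rangle$ as well as $\langle g^2\rangle$ [5,8]. We do not know whether the hierarchy closes with finitely many auxiliary functions for $\beta=1$ or $\beta=4$.

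---

[1] K. B. Efetov and A. I. Larkin, Sov. Phys. JETP **58**, 444 (1983).

[2] M. R. Zirnbauer, Phys. Rev. Lett. **69**, 1584 (1992); A. D. Mirlin, A. Müller-Groeling, and M. R. Zirnbauer, Ann. Phys. (N.Y.) **236**, 325 (1994).

[3] O. N. Dorokhov, JETP Lett. **36**, 318 (1982); P. A. Mello, P. Pereyra, and N. Kumar, Ann. Phys. (N.Y.) **181**, 290 (1988).

[4] E. Abrahams, P. W. Anderson, D. C. Licciardello, and T. V. Ramakrishnan, Phys. Rev. Lett. **42**, 673 (1979); B. Shapiro, Phys. Rev. B **34**, 4394 (1986).

[5] P. A. Mello and A. D. Stone, Phys. Rev. B **44**, 3559 (1991).

[6] K. A. Muttalib and P. Wölfle, Phys. Rev. Lett. **83**, 3013 (1999); K. A. Muttalib, P. Wölfle, and V. A. Gopar, cond-mat/0305707.

[7] C. W. J. Beenakker and B. Rejaei, Phys. Rev. Lett. **71**, 3689 (1993); Phys. Rev. B **49**, 7499 (1994).

[8] K. Frahm, Phys. Rev. Lett. **74**, 4706 (1995).

[9] P. W. Brouwer and K. Frahm, Phys. Rev. B **53**, 1490 (1996).

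[10] D. Wang and T. Wolfs, arXiv:2610.27532.

[11] V. Al. Osipov and E. Kanzieper, Phys. Rev. Lett. **101**, 176804 (2008); arXiv:0902.3069.

[12] F. Mezzadri and N. J. Simm, Commun. Math. Phys. **324**, 465 (2013).

[13] B. Konopelchenko, J. Sidorenko, and W. Strampp, Phys. Lett. A **157**, 17 (1991); Y. Cheng, J. Math. Phys. **33**, 3774 (1992).

[14] W. Oevel and W. Strampp, J. Math. Phys. **37**, 6213 (1996); H. Aratyn, E. Nissimov, and S. Pacheva, Int. J. Mod. Phys. A **12**, 1265 (1997); R. Willox and I. Loris, J. Math. Phys. **40**, 6501 (1999).

[15] B. L. Altshuler, JETP Lett. **41**, 648 (1985); P. A. Lee and A. D. Stone, Phys. Rev. Lett. **55**, 1622 (1985).

[16] C. W. J. Beenakker and M. Büttiker, Phys. Rev. B **46**, 1889 (1992).

[17] N. Yajima and M. Oikawa, Prog. Theor. Phys. **56**, 1719 (1976).

[18] M. Adler and P. van Moerbeke, Ann. Probab. **33**, 1326 (2005); J. Quastel and D. Remenik, Forum Math. Pi **10**, e10 (2022); C. A. Rodriguez, arXiv:2608.02772.
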